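# Ridge regression for the functional convolution model: minimax exponents in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Fourier transform carries the $L^2$ theory of ridge regression from the functional concurrent model to the functional convolution model. We determine how much of this theory survives when the error on the convolution kernel is measured in $L^p$, $1\le p\le\infty$. We consider the worst-case risk under a source condition of integer order $\nu$ in $L^p$, a moment condition on the noise, and a moment bound on the input involving a decay index $s$ and a smoothness index $a$. If $p\neq2$ and $s\le 1/2$, this risk does not tend to zero for any estimator. If $s>1/2$, the minimax rate is $n^{-\gamma}$ up to logarithmic factors, where
$$\gamma=\frac1{2\nu+1}\left(\nu-\Big|\frac1p-\frac12\Big|\,\frac{s+a}{s(2a+1)}\right),$$
and it is attained by a ridge estimator tuned from $n$ and $\nu$ alone. We also construct a fixed model in which ridge regression converges in $L^2$ but in no $L^p$ with $p<2$, for any positive constant or positive continuous regularization parameter.

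**MSC 2020 subject classifications:** Primary 62R10, 62G20; secondary 62J07, 43A45.

**Keywords and phrases:** Functional data, concurrent model, convolution model, ridge regression, minimax rate, spectral synthesis.

## 1. Introduction

A basic way to relate an input curve $Z$ to an output curve $W$ is the functional convolution model
$$W(x)=\int_{\mathbb R}\theta(y)\,Z(x-y)\,dy+\eta(x),\qquad x\in\mathbb R, \tag{1.1}$$
where the kernel $\theta$ is unknown and $\eta$ is a noise curve. The Fourier transforms $Y,\beta,X,\epsilon$ of $W,\theta,Z,\eta$ obey the functional concurrent model
$$Y(t)=\beta(t)X(t)+\epsilon(t),\qquad t\in\mathbb R. \tag{1.2}$$

Manrique, Crambes and Hilgert [10] introduced a ridge estimator of $\beta$ and, with (1.1) in view, proved its convergence in $L^2$ on the whole line. Their rate is at best $n^{-1/4}$. In their Remark 3.8 they raise the question of optimality, and stress that they need no regularity of the curve $X$ beyond continuity. In their Remark 3.2 they suggest extending consistency for $\beta$ to $L^p$ spaces.

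Plancherel's theorem transfers these results to $\theta$ in $L^2$. Other norms are also of interest. For instance, $\|\hat\theta-\theta\|_1$ is the largest error made in predicting the noise-free response to an input bounded by one.

The Hilbert space theory is well developed. Under a source condition of order $\nu$, the classical rate at noise level $n^{-1/2}$ is $n^{-\nu/(2\nu+1)}$; see Engl et al. [2], Mathé et al. [11] for multiplication operators, and Harrach et al. [4] for repeated measurements. Hall and Meister [3] obtain $L^2$ rates for ridge deconvolution with Fourier zeros. Magnani et al. [8] study ridge estimation of convolution kernels on compact groups, also in Hilbert norms.

For other losses, Devroye [1] proves consistency in density deconvolution. Petsa and Sapatinas [13] and Scricciolo [15] obtain $L^p$ and $L^1$ rates when the Fourier transform of the blurring function has a prescribed decay. We know of no minimax result for $p\ne2$ in the generality of [10], where $\mathbb E|X|^2$ may oscillate and vanish arbitrarily.

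We find the minimax exponent for every $p$ in this setting, under the $L^p$ analogue of the source condition of [10]. For $p\neq2$, uniform convergence over our classes is possible exactly when $X$ has Sobolev regularity greater than $1/2$. Even then the exponent is smaller than in $L^2$, and ridge regression attains it. The obstruction is related to the failure of spectral synthesis (Malliavin [9]), to the functions which operate on Fourier transforms (Helson et al. [5]), and to the invisible spectrum (Nikolski [12]).

Section 2 defines the estimator and the classes of models. Section 3 states the results, Section 4 discusses their scope, and Section 5 contains the proofs.

## 2. Estimator and hypotheses

We observe an i.i.d. sample $(Z_i,W_i)_{i\le n}$ from (1.1), with $n\ge2$. The functions $Z,\eta,\theta$ are real valued. The noise is centered and independent of $Z$. We write $\mathcal Ff(t)=\int e^{-itx}f(x)\,dx$ and $\check f=\mathcal F^{-1}f$.

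### 2.1. Functional ridge regression estimator

A *regularization parameter* is a measurable function $\Lambda:\mathbb R\to(0,\infty)$ that is bounded away from zero on compact sets. The estimator of [10] and the corresponding estimator of $\theta$ are
$$\hat\beta_\Lambda=\frac{\sum_{i}Y_i\overline{X_i}}{\sum_{i}|X_i|^2+\Lambda},\qquad \hat\theta_\Lambda=\mathcal F^{-1}\hat\beta_\Lambda .$$

Given an integer $\nu\ge1$, put
$$h=n^{-1/(4\nu+2)},\qquad S=\frac1n\sum_i|X_i|^2,\qquad r=\frac{h^2}{S+h^2},\qquad \Lambda_n=\frac{nh^2r^\nu}{r+\dots+r^\nu}, \tag{2.1}$$
and let $\hat\theta_n=\hat\theta_{\Lambda_n}$. For $\nu=1$, $\Lambda_n$ is the constant $n^{2/3}$. For $\nu>1$, this functional parameter gives iterated Tikhonov regularization [2]. Equivalently,
$$\hat\theta_n=\frac1{nh^2}\sum_i\mathcal F^{-1}\big[(r+\dots+r^\nu)\overline{X_i}\big]*W_i. \tag{2.2}$$
When the $Z_i$ are integrable, so are these filters, by Wiener's lemma. Thus (2.2) makes sense for outputs in any $L^p$.

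### 2.2. Notations and general hypotheses

Let $\langle x\rangle=(1+|x|^2)^{1/2}$, $\varphi=\mathbb E|X|^2$ and $\mathcal Cg=\check\varphi*g$. For $p=\infty$ we work in the space $C_0$ of continuous functions vanishing at infinity. For $s,a\ge0$, the size of an input is
$$\mathcal N(Z)=\|Z\|_1+\|\langle x\rangle^sZ\|_2+\|\langle t\rangle^aX\|_2 .$$
Thus $a$ is the smoothness of $Z$, and $s$ is both the decay of $Z$ and the Sobolev regularity of $X$.

The size of the noise is
$$\sigma_p(\eta)=\big\|(\mathbb E|\eta|^{\bar p})^{1/\bar p}\big\|_p\quad(p<\infty),\qquad \sigma_\infty(\eta)=\sup\,\mathbb E\Big\|\sum_ic_i\eta_i\Big\|_\infty .$$
Here $\bar p=\max(p,2)$, and the supremum runs over finite real sequences with $\sum c_i^2\le1$. For Gaussian noise, $\sigma_p(\eta)$ is comparable to $\mathbb E\|\eta\|_p$.

The class $\mathcal M=\mathcal M(p,\nu,s,a)$ consists of the models satisfying:

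- **(H1)** $\sigma_p(\eta)\le1$;
- **(H2)** $\mathbb E\,\mathcal N(Z)^{4\nu}\le1$;
- **(H3)** $\theta=\mathcal C^\nu g$ for some $g$ with $\|g\|_p\le1$.

Its minimax risk is
$$R_n=\inf_{\tilde\theta}\ \sup_{\mathcal M}\ \mathbb E\|\tilde\theta-\theta\|_p ,$$
where the infimum is over all estimators. Constants $c,C>0$ depend at most on $p,\nu,s,a$.

We call a model *regular* if
$$\mathbb E(\|Z\|_1+\|Z\|_2)^4<\infty,\qquad \mathbb E(\|\eta\|_1+\|\eta\|_2)^2<\infty,$$
and $\theta=\mathcal C^\nu g$ with $g\in L^1\cap L^2$. Then $\beta=\varphi^\nu\mathcal Fg$, so $\beta$ vanishes where $\varphi$ does, and $\beta/\varphi\in L^2\cap L^\infty$. The Fourier transform of a regular model therefore satisfies the general hypotheses of [10], together with their (A1), (A3) and (A4bis). By [10, Corollary 3.9], ridge regression with $\Lambda=n^{3/4}$ converges in $L^2$ at rate $O_P(n^{-1/4})$ in every regular model.

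## 3. Asymptotic properties in $L^p$

### 3.1. Inconsistency of the estimator

Regularity does not ensure that ridge regression is consistent in $L^p$ for $p<2$.

**Theorem 3.1.** *There are a real band-limited function $z\in L^1$ and a real Schwartz function $g$ with the following property. Let $Z=\zeta z$ with $\zeta$ standard normal, let $\theta=\mathcal C^\nu g$ for an integer $\nu\ge1$, and suppose $\mathbb E(\|\eta\|_1+\|\eta\|_2)^2<\infty$. This model is regular, and for every $1\le p<2$ there is $c>0$ such that:*

1. *If $\Lambda$ depends only on $n$ and the inputs, then $\mathbb E\|\hat\theta_\Lambda-\theta\|_p\ge c$ for all $n$.*
2. *If the paths of $\eta$ are odd functions, for instance if $\eta=0$, then almost surely*
$$\inf_n\ \inf_\Lambda\ \|\hat\theta_\Lambda-\theta\|_p\ge c .$$

**Remark 3.2.** Part 2 covers parameters selected from the data, and even parameters selected with knowledge of $\theta$. The failure belongs to the method. Indeed, restricting $\hat\theta_{n^{3/4}}$ to $[-\log n,\log n]$ gives an $L^p$-consistent estimator, by Hölder's inequality and the $L^2$ rate. The remaining lower bounds apply to all estimators.

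### 3.2. Rate of convergence

Put $\kappa=|1/p-1/2|$ and, for $s>1/2$,
$$d=\frac{s+a}{s(2a+1)}\in(0,1],\qquad \gamma=\frac{\nu-\kappa d}{2\nu+1}.$$

**Theorem 3.3.** *Let $1\le p\le\infty$, let $\nu\ge1$ be an integer, and let $s,a\ge0$. For the class defined by (H1)–(H3) and all $n\ge2$, the following hold.*

1. *If $p=2$, then*
$$c\,n^{-\nu/(2\nu+1)}\le R_n\le\sup_{\mathcal M}\mathbb E\|\hat\theta_n-\theta\|_2\le C\,n^{-\nu/(2\nu+1)}.$$
2. *If $p\ne2$ and $s\le1/2$, then $c\le R_n\le1$.*
3. *If $p\ne2$ and $s>1/2$, then*
$$c\,n^{-\gamma}(\log n)^{-10}\le R_n\le\sup_{\mathcal M}\mathbb E\|\hat\theta_n-\theta\|_p\le C\,n^{-\gamma}(\log n)^{2\kappa}.$$
*For $p>2$, the lower bound holds without the logarithmic factor.*

*The lower bounds hold already for regular models with a known deterministic input and Gaussian noise of known covariance.*

Part 1 is the classical Hilbert space rate, included for comparison. The case closest to [10] is the following.

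**Corollary 3.4.** *Let $\nu=1$, $a=0$ and $s>1/2$. Then $R_n=n^{-(1-\kappa)/3+o(1)}$, and the constant parameter $\Lambda=n^{2/3}$ attains this exponent for every $p$. The exponent is $1/3$ in $L^2$, and $1/6$ in $L^1$ and in the uniform norm.*

**Remark 3.5.** For $p\ne2$ the exponent jumps at $s=1/2$. As $s$ decreases to $1/2$, $\gamma$ tends to $(\nu-\kappa)/(2\nu+1)\ge1/6$. At $s=1/2$ the minimax risk stays bounded away from zero, however large $\nu$ and $a$ are.

**Remark 3.6.** For $1\le p\le2$, finiteness of $\sigma_p(\eta)$ is exactly the condition for the central limit theorem in $L^p$ [7, Ch. 10]. The loss in Theorem 3.3 is therefore not caused by slow averaging of the noise. For a deterministic input, the $L^2$ rate reflects Hölder's inequality
$$\|\theta\|_2^{2\nu+1}\le\|g\|_2\,\|Z*\theta\|_2^{2\nu}.$$
Our lower bounds measure how badly this inequality fails in $L^p$.

### 3.3. Further results

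The least favorable models in Theorem 3.3 change with $n$, whereas the rates of [10] concern a fixed model. In $L^1$, our lower bounds also hold in that sense.

**Theorem 3.7.** *Let $p=1$ and $\delta_n>0$. Suppose that $\delta_n\to0$ if $s\le1/2$, and that $\delta_n=o(n^{-\gamma}(\log n)^{-10})$ if $s>1/2$. There is a family of regular models in $\mathcal M(1,\nu,s,a)$, sharing one deterministic input and one Gaussian noise law, with the following property. For every sequence of estimators $\tilde\theta_n$, some model of the family satisfies*
$$\|\tilde\theta_n-\theta\|_1\neq O_P(\delta_n).$$

## 4. Conclusions

Over the classes (H1)–(H3), $p=2$ is the only value for which uniform convergence requires no regularity of $X$. For other values of $p$, the threshold is $s>1/2$. Above it, no method improves the exponent of ridge regression, and one tuning serves all $p$, $s$ and $a$.

We have not determined the exact logarithmic factors, and the tuning uses $\nu$. The rates are worst-case rates, so particular inputs may allow faster estimation.

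## 5. Proofs

Fix an even function $\psi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac14,\frac14]$. For scalar or vector valued $m$, put
$$\|m\|_A=\int|\check m|,\qquad \|m\|_{H^s}=\|\langle x\rangle^s\check m\|_2,$$
where $|\cdot|$ is the Euclidean norm.

### 5.1. Proof of Theorem 3.1

We use Malliavin's method [9], see also [6], and include the details. For a $2\pi$-periodic function $u$, let $\|u\|_{PM}$ be the largest modulus of its Fourier coefficients.

**Lemma 5.1.** *Let $f(t)=\sum_{j\ge1}j^{-2}\cos(N_jt)$, where $N_1=1$ and $N_{j+1}=4^jN_j$. Then $\|e^{i\tau f}\|_{PM}\le Ce^{-c\sqrt{|\tau|}}$ for all real $\tau$.*

*Proof.* Let $u\in C^1$ and a bounded function $v$ be periodic, with Fourier coefficients $u_k,v_k$. For an integer $L\ge1$, the $k$th coefficient of $u(t)v(Lt)$ is $\sum_lu_{k-lL}v_l$. Isolate an index $k-lL$ nearest to zero, and apply Cauchy–Schwarz to the others. This gives
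$$\|u(t)v(Lt)\|_{PM}\le\big(\|u\|_{PM}+C\|u'\|_\infty/L\big)\|v\|_{PM}. \tag{5.1}$$

We may assume that $J=\lceil\sqrt{|\tau|}\,\rceil$ is large. Put
$$V_j(t)=\exp\Big(i\tau\sum_{l\ge j}l^{-2}\cos(N_lt/N_j)\Big).$$
Then $e^{i\tau f(t)}=u(t)V_J(N_Jt)$, with $|u|=1$ and $\|u'\|_\infty\le2J^2N_{J-1}$. By (5.1), $\|e^{i\tau f}\|_{PM}\le2\|V_J\|_{PM}$.

Next, $V_j(t)=e^{i\tau j^{-2}\cos t}\,V_{j+1}(4^jt)$, and $|\tau|j^{-2}\in[1/5,1]$ for $J\le j\le2J$. A unimodular function has $PM$ norm one only if it is a multiple of a character. By compactness,
$$\sup_{1/5\le|\alpha|\le1}\|e^{i\alpha\cos t}\|_{PM}<1.$$
Hence (5.1) gives $\|V_j\|_{PM}\le e^{-c}\|V_{j+1}\|_{PM}$ for $J\le j\le2J$. Finally, $\|V_{2J+1}\|_{PM}\le1$. □

*Proof of Theorem 3.1.* The function $\mathcal F^{-1}(\psi e^{i\tau f})$ is a sum of integer translates of $\check\psi$, weighted by the Fourier coefficients of $e^{i\tau f}$. Its supremum is at most $Ce^{-c\sqrt{|\tau|}}$, and its $L^2$ norm does not depend on $\tau$. Since the conjugate exponent $p'$ exceeds $2$, its $L^{p'}$ norm is also at most $Ce^{-c\sqrt{|\tau|}}$, with $c$ now depending on $p$.

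Let $b$ be bounded and compactly supported, with $\check b\in L^p$. The identities of Parseval and the inequality of Hölder give
$$\Big|\int b\,\psi\,e^{i\tau f}\,dt\Big|\le Ce^{-c\sqrt{|\tau|}}\|\check b\|_p .$$
Thus the image under $f$ of the measure $b\psi\,dt$ has a $C^\infty$ density $D_b$. It depends linearly on $b$, and
$$\|D_b^{(2\nu)}\|_\infty\le C\|\check b\|_p. \tag{5.2}$$

Let $\psi_1=\psi(\cdot/2)$, which equals one on the support of $\psi$. The density $D=D_{\psi_1}$ is nonnegative and has positive integral. Choose $y_0$ with $D(y_0)>0$, and define
$$\mathcal Fz=(f-y_0)\psi_1,\qquad \mathcal Fg=\psi_1 .$$
Both functions are real and even. Also $z\in L^1\cap L^2$, because $f$ has summable Fourier coefficients. So the model is regular.

On the support of $\psi$ we have $\beta=(f-y_0)^{2\nu}$. Hence $D_\beta(y)=(y-y_0)^{2\nu}D(y)$.

Write $\hat\beta_\Lambda=b_0+b_1$, where
$$b_0=\frac{\beta\sum_i|X_i|^2}{\sum_i|X_i|^2+\Lambda},\qquad b_1=\frac{\sum_i\epsilon_i\overline{X_i}}{\sum_i|X_i|^2+\Lambda}.$$
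For each sample and each $\Lambda$, we have $b_0=O(|f-y_0|^{2\nu+2})$ on the support of $\psi$. If $\check b_0\in L^p$, it follows that $D_{b_0}(y)=O(|y-y_0|^{2\nu+2})$, so $D_{b_0}^{(2\nu)}(y_0)=0$. Applying (5.2) to $\beta-b_0$ gives
$$\|\check b_0-\theta\|_p\ge(2\nu)!\,D(y_0)/C>0. \tag{5.3}$$
This bound is trivially true if $\check b_0\notin L^p$.

In part 1, $\check b_1(x)$ is centered given the inputs, for every $x$. Jensen's inequality and (5.3) give the claim.

In part 2, the $\epsilon_i$ are purely imaginary, while $\beta$ and the $X_i$ are real. Thus $b_0-\beta=\operatorname{Re}(\hat\beta_\Lambda-\beta)$. Taking the real part of a Fourier transform corresponds to the map $u\mapsto\frac12(u+\overline{u(-\cdot)})$, which is a contraction of $L^p$. So (5.3) applies again. □

### 5.2. Proof of the upper bounds in Theorem 3.3

The estimator $0$ gives $R_n\le1$, since $\|\varphi\|_A\le\mathbb E\|Z\|_1^2\le1$.

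For the other bounds, put
$$v=\frac{(X_1,\dots,X_n)}{h\sqrt n},\qquad m=(r+\dots+r^\nu)\,\bar v,\qquad D=\varphi-S .$$
Then $r=1/(1+|v|^2)$ and $|m|\le\nu$. Since $h^{2\nu+1}=n^{-1/2}$, formula (2.2) gives
$$\hat\theta_n-\theta=-\mathcal F^{-1}[(\varphi r)^\nu]*g+h^{2\nu}\sum_i\check m_i*\eta_i,\qquad \varphi r=h^2(1-r)+Dr. \tag{5.4}$$

Let $p=2$. By (H2) and the Marcinkiewicz–Zygmund inequality, $\mathbb E|D(t)|^{2\nu}\le Cn^{-\nu}\le Ch^{4\nu}$ for every $t$. By Plancherel's theorem, both terms of the error in (5.4) have mean squared norm at most $Ch^{4\nu}$. This proves the upper bound in part 1.

From now on let $s>1/2$. We introduce a bandwidth $K$, a duration $T$ and their product:
$$K=h^{-2/(2a+1)},\qquad T=K^{a/s},\qquad N=KT=h^{-2d}.$$
They satisfy $K,T\ge1$ and
$$h^2K^{2a+1}=h^2KT^{2s}=1,\qquad h^{2\nu}N^\kappa=n^{-\gamma}. \tag{5.5}$$

The ridge filters $rv$ and $1-r$ are the coordinates of the stereographic projection of $v$,
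$$\Pi(v)=\frac{(v,|v|^2)}{1+|v|^2}.$$
We therefore use the chordal distance on $\mathbb C^n$,
$$\rho(w,w')=|\Pi(w)-\Pi(w')|=\frac{|w-w'|}{\langle w\rangle\langle w'\rangle}\le\min(1,|w-w'|).$$

**Lemma 5.2.** *Let $\Phi$ map $\mathbb C^n$ into a Euclidean space, with $\Phi(0)=0$ and $|\Phi(w)-\Phi(w')|\le\rho(w,w')$. Put $B^2=1+n^{-1}\sum_i\mathcal N(Z_i)^2$. Then*
$$\|\Phi(v)\|_A\le C\mathcal L,\qquad\text{where }\mathcal L=B\sqrt N\log n .$$

*Proof.* The $A$ norm is invariant under dilation, so we may replace $v$ by $u=v(\cdot/T)$. By (5.5),
$$\||x|^s\check u\|_2^2\le NB^2,\qquad \int_{|t|>N}|u|^2\le NB^2,\qquad \|u\|_{H^s}^2\le CnNB^2. \tag{5.6}$$
We first show that, for $0<\tau\le1$,
$$\Delta(\tau)^2:=\int\rho\big(u(t+\tau),u(t)\big)^2dt\le CNB^2\tau. \tag{5.7}$$

Write $u=u_0+u_1$ with $\check u_0=\check u\,\mathbf 1_{[-1,1]}$, and let $k=\lceil s\rceil$. By (5.6),
$$\|u_0^{(k)}\|_2^2+\|u_1\|_{H^s}^2\le CNB^2.$$
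For $j\in\mathbb Z$, let $P_j$ be the Taylor polynomial of $u_0$ at $j$ of degree $k-1$. On $I_j=[j,j+2]$, put $E_j=u-P_j$, and set
$$e_j^2=\sup_{I_j}|E_j|^2+\frac1\tau\int_j^{j+1}|E_j(t+\tau)-E_j(t)|^2dt .$$
Then $\sum_je_j^2\le CNB^2$. Indeed, Taylor's formula bounds the contribution of $u_0-P_j$ by $C\|u_0^{(k)}\|_{L^2(I_j)}^2$. The contribution of $u_1$ is controlled by the local Sobolev embedding and Plancherel's theorem:
$$\sum_j\sup_{I_j}|u_1|^2\le C\|u_1\|_{H^s}^2,\qquad \|u_1(\cdot+\tau)-u_1\|_2^2\le C\tau\|u_1\|_{H^s}^2 .$$
These inequalities can be summed over coordinates, so their constants do not depend on $n$.

For $t\in[j,j+1]$, put $w=P_j(t)$, $w'=P_j(t+\tau)$ and $e=E_j(t)$. Then
$$\rho\big(u(t+\tau),u(t)\big)\le|E_j(t+\tau)-E_j(t)|+\rho(w'+e,w+e).$$
The first term contributes at most $CNB^2\tau$ to (5.7). We bound the second in two ways.

Suppose $|j|\le N+2$. From $\rho\le1$ and $\langle w\rangle\le\sqrt2\langle e\rangle\langle w+e\rangle$, we get
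$$\rho(w'+e,w+e)^2\le2(1+e_j^2)\,\rho(w',w)\le2(1+e_j^2)\int_t^{t+\tau}\frac{|P_j'|}{1+|P_j|^2}.$$
The curve $P_j$ lies in a real subspace of dimension at most $k$. In an orthonormal basis of that subspace, each coordinate $q$ is a real polynomial of degree less than $k$. Thus $\arctan q$ has total variation at most $\pi k$, and
$$\int_{\mathbb R}\frac{|P_j'|}{1+|P_j|^2}\le\pi k^2 .$$
So the interval $[j,j+1]$ contributes at most $C(1+e_j^2)\tau$.

Suppose $|j|>N+2$. By equivalence of norms on polynomials of degree less than $k$, applied to each coordinate,
$$\rho(w'+e,w+e)\le|w'-w|\le C\tau\|P_j\|_{L^2(I_j)}\le C\tau\big(\|u\|_{L^2(I_j)}+e_j\big).$$
Summing over $j$ and using (5.6) proves (5.7).

We finish with the dyadic argument of Bernstein and Zygmund [16, Ch. VI]. With $s'=\min(s,1)$, (5.6) also gives $\Delta(\tau)\le CB\sqrt{nN}\,\tau^{s'}$. Let $F=\mathcal F^{-1}\Phi(u)$. Since $|\Phi(u)|\le\min(1,|u|)$, we have
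$$\int_{|x|\le1}|F|\le C\|\Phi(u)\|_2\le CB\sqrt N.$$
For integers $l\ge0$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\int_{2^l\le|x|\le2^{l+1}}|F|\le C2^{l/2}\Delta(2^{-l})\le CB\sqrt N\min\big(1,\sqrt n\,2^{-l(s'-1/2)}\big).$$
The sum over $l$ is at most $C\mathcal L$. □

*The bias term.* By (5.4),
$$(\varphi r)^\nu=\sum_{k=0}^\nu\binom\nu kh^{2(\nu-k)}D^k\,(1-r)^{\nu-k}r^k .$$
Each function $(1-r)^{\nu-k}r^k$ is a constant plus $C\Phi(v)$, with $\Phi$ as in Lemma 5.2. As a Fourier multiplier, it has norm at most $C\mathcal L$ on $L^1$ and $L^\infty$, and at most one on $L^2$. By the Riesz–Thorin theorem, its norm on $L^p$ is at most $C\mathcal L^{2\kappa}$. The $L^p$ norm of the bias is therefore at most
$$C(h^2+\|D\|_A)^\nu\mathcal L^{2\kappa}.$$

Since $s>1/2$, the space $H^s$ is an algebra embedded in $A$. By (H2) and the Marcinkiewicz–Zygmund inequality in this Hilbert space, $\mathbb E\|D\|_A^{2\nu}\le Cn^{-\nu}\le Ch^{4\nu}$. Also $\mathbb EB^2\le2$ and $2\kappa\le1$. By Cauchy–Schwarz, the expected norm of the bias is at most $Ch^{2\nu}N^\kappa(\log n)^{2\kappa}$.

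*The noise term.* We condition on the inputs. The vector $m$ is a Lipschitz function of $\Pi(v)$, with a constant depending only on $\nu$, and it vanishes at $v=0$. Hence $\|m\|_A\le C\mathcal L$.

For a Hilbert space $H$, consider the operator $\mathbf Tf=(\check m_i*f)_{i\le n}$ from $L^p(\mathbb R;H)$ to $L^p(\mathbb R;H^n)$. Its norm is at most $\|m\|_A$ for $p=1,\infty$, and at most $\nu$ for $p=2$. By interpolation, it is at most $C\mathcal L^{2\kappa}$ for every $p$.

Let $p<\infty$. Jensen's inequality for $p\le2$, and Rosenthal's inequality for $p>2$, give
$$\mathbb E\Big|\sum_i\check m_i*\eta_i(x)\Big|^p\le C\big(\mathbb E|\mathbf T\eta(x)|^{\bar p}\big)^{p/\bar p}.$$
Integrate in $x$. Apply the bound on $\mathbf T$ with $H=L^2(\mathbb P)$ if $p\le2$, and path by path with $H=\mathbb C$ if $p>2$. This yields
$$\mathbb E\Big\|\sum_i\check m_i*\eta_i\Big\|_p\le C\mathcal L^{2\kappa}\sigma_p(\eta).$$
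The same bound holds for $p=\infty$. Indeed, the $\check m_i$ are real, so the left side is at most
$$\int\mathbb E\Big\|\sum_i\check m_i(y)\eta_i\Big\|_\infty dy\le\|m\|_A\,\sigma_\infty(\eta).$$

Averaging over the inputs and using (5.4) and (5.5) proves the upper bound in part 3. □

### 5.3. Proof of the lower bounds in Theorem 3.3

To real Schwartz functions $z,g$ we associate $\theta=\mathcal F^{-1}(|\mathcal Fz|^{2\nu}\mathcal Fg)$. We call the pair *$n$-admissible* if
$$\mathcal N(z)\le1,\qquad\|g\|_p\le1,\qquad\|z*\theta\|_p\le n^{-1/2}.$$
It suffices to verify these inequalities up to constant factors, since $z$ and $g$ can be rescaled. We begin with the usual two-point reduction.

**Lemma 5.3.** *If $(z,g)$ is $n$-admissible, then $R_n\ge c\|\theta\|_p$.*

*Proof.* Let $\xi$ be standard normal and $y=\sqrt n\,z*\theta$. Take $Z=z$, $\eta=c_p\xi y$ and the two kernels $\pm c_p\theta$. Here $c_p\in(0,1]$ is small enough for (H1) to hold. Both models are regular and belong to $\mathcal M$.

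The observations are $W_i=(\xi_i\pm n^{-1/2})c_py$. Every test of the sign therefore has average error probability at least $\pi_0=\mathbb P(\xi>1)$. The test that selects the kernel nearer to an estimator can err only if the estimation error is at least $c_p\|\theta\|_p$. □

Next we reduce the construction of admissible pairs to a problem about sequences. For a finitely supported $U:\mathbb Z^J\to\mathbb C$, let $[U]_p$ be the $L^p$ norm of $\sum_mU(m)e^{im\cdot x}$ on the torus, with normalized measure. Products of sequences are pointwise. Given sequences $M$ and $G$, we always write
$$\Theta=|M|^{2\nu}G .$$

**Lemma 5.4.** *Let $L\ge1$ be an integer and let $M,G$ be supported in $\{m\in\mathbb Z:|m|<L\}$. Let $h_0,T>0$, and let $\chi\in C_c^\infty(-\frac12,\frac12)$ equal one near zero. Put*
$$z(x)=2h_0\operatorname{Re}\Big[T^{-1}\check\chi(x/T)\sum_mM(m)e^{i(m+3L)x/T}\Big]. \tag{5.8}$$
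*There is a real Schwartz function $g$ such that*
$$\|g\|_p\le C[G]_p,\qquad\|z*\theta\|_p\le Ch_0^{2\nu+1}[M\Theta]_p,\qquad\|\theta\|_p\ge ch_0^{2\nu}[\Theta]_p .$$
*Both $\mathcal Fz$ and $\mathcal Fg$ are supported in $\{2L/T\le|t|\le4L/T\}$. If $p=1$, then $\|g\|_2$ and $\|z*\theta\|_2$ can be made arbitrarily small.*

*Proof.* For $R\ge1$ and a sequence $U$, define
$$\mathcal EU(x)=(RT)^{-1/p}\,\check\psi\Big(\frac x{RT}\Big)\sum_mU(m)e^{i(m+3L)x/T}.$$
By averaging over periods, $\|\mathcal EU\|_p\to\|\check\psi\|_p[U]_p$ as $R\to\infty$. This limit also holds for $p=\infty$. When $p=1$, we have $\|\mathcal EU\|_2\to0$.

For $t>0$,
$$\mathcal F\mathcal EU(t)=(RT)^{1-1/p}\sum_mU(m)\,\psi\big(R(Tt-m-3L)\big),$$
$$\mathcal Fz(t)=h_0\sum_mM(m)\,\chi(Tt-m-3L).$$
Take $R$ so large that $\chi=1$ on the support of $\psi(R\,\cdot)$, and put $g=2\operatorname{Re}\mathcal EG$. Then
$$\theta=2h_0^{2\nu}\operatorname{Re}\mathcal E\Theta,\qquad z*\theta=2h_0^{2\nu+1}\operatorname{Re}\mathcal E(M\Theta).$$
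The multiplier $\psi((Tt-3L)/(4L))$ has $A$ norm $\|\psi\|_A$ and maps $\theta$ to $h_0^{2\nu}\mathcal E\Theta$. All the claims follow for large $R$. □

The next lemma is a finite version of the differentiation argument of Section 5.1.

**Lemma 5.5.** *Let $w:\mathbb Z^J\to\mathbb C$ satisfy $|w|=1$, let $U$ be finitely supported, and put $q_k=[w^kU]_p$. Let $k_0>\nu$ be an integer. For some real $\alpha$, the sequences*
$$u=e^{i\alpha}w,\qquad M=1-u,\qquad G=\sum_{|k|\le k_0}k^{2\nu}u^kU$$
*satisfy*
$$[G]_p\le\sum_{|k|\le k_0}k^{2\nu}q_k,\qquad[\Theta]_p\ge q_0,\qquad[M\Theta]_p\le Ck_0^{2\nu}\sum_{k_0-\nu\le|k|\le k_0+\nu+1}q_k .$$

*Proof.* The first bound is the triangle inequality.

Multiplication by $1-u$ takes a first difference of the coefficients of a Laurent polynomial in $u$. Multiplication by $|1-u|^2=2-u-u^{-1}$ takes a second difference, with a change of sign. Differences of order $2\nu+1$ annihilate $k^{2\nu}$. So the coefficient of $u^kU$ in $M\Theta$ vanishes outside the stated range, and it is at most $Ck_0^{2\nu}$ in modulus inside it.

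The coefficient of $u^0U$ in $\Theta$ is $(-1)^\nu(2\nu)!$. Thus the average of $\Theta$ over $\alpha\in[0,2\pi]$ is $(-1)^\nu(2\nu)!\,U$. By convexity, $[\Theta]_p\ge q_0$ for some $\alpha$. □

**Lemma 5.6.** *Let $p\ne2$ and $L=2^\ell$ with $\ell\ge2$. There are sequences $M,G$ supported in $\{0,\dots,L-1\}$ such that $|M|\le2$, $[G]_p+[M\Theta]_p\le C$, and*
$$[\Theta]_p\ge\begin{cases}cL^\kappa&\text{if }p>2,\\ cL^\kappa\ell^{-10}&\text{if }p<2.\end{cases}$$

*Proof.* Let $U$ be the indicator of $\{0,\dots,L-1\}$. The standard bounds for the Dirichlet kernel give
$$cL^{1-1/p}\le[U]_p\le C\ell L^{1-1/p}.$$

*Case $p>2$.* Apply Lemma 5.5 with $w(m)=e^{im^2/L}$ and $k_0=\nu+1$. We use van der Corput's estimate [16, Ch. V]: an exponential sum of length $L$ whose phase has constant second derivative $\lambda\neq0$ is $O(L|\lambda|^{1/2}+|\lambda|^{-1/2})$. It gives $q_k\le C\sqrt L$ for $0<|k|\le2\nu+2$, whereas $q_0\ge cL^{1-1/p}$. It remains to restrict $M$ to the support of $U$ and divide $G$ by $\sqrt L$.

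*Case $p<2$.* All sequences in this case are defined on $\{0,\dots,L-1\}$ and extended by zero. Let $b_j(m)$ be the binary digits of $m$, and let $Q=\sum_{j=0}^{\ell-2}b_jb_{j+1}$. The Rudin–Shapiro sequence $(-1)^Q$ satisfies $[(-1)^Q]_\infty\le\sqrt{2L}$ [14]. Since $[(-1)^Q]_2^2=L$, it follows that
$$[(-1)^Q]_p\ge[(-1)^Q]_1\ge\sqrt{L/2}. \tag{5.9}$$

For $V(m)=\sum_{j=0}^{L-1}V_je^{2\pi ijm/L}$, put $\|V\|_*=\sum_j|V_j|$. This is an algebra norm, and $[V]_p\le\|V\|_*[U]_p$. The digit $b_j$ is the indicator of an interval modulo $2^{j+1}$. Its discrete Fourier coefficients are $O(1/(1+|l|))$ for $|l|\le2^j$, so $\|b_j\|_*\le C\ell$. Hence $\|Q\|_*\le C\ell^3$.

Put $k=\ell^3$ and $\phi=\alpha+\pi Q/k$. The exponential series gives $\|e^{\pm i\phi}\|_*\le C$, uniformly in $\alpha$. Take
$$G=U,\qquad M=|2\sin(\phi/2)|^{2/(2\nu+1)}.$$
Then $M\Theta=2-2\cos\phi$, so $[G]_p+[M\Theta]_p\le C\ell L^{1-1/p}$.

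On the other hand, $\Theta=|2\sin(\phi/2)|^{2\mu}$ with $\mu=2\nu/(2\nu+1)\in(0,1)$. The $k$th Fourier coefficient of $|2\sin(\cdot/2)|^{2\mu}$ is
$$c_k=-\frac{\sin\pi\mu}\pi\,\Gamma(2\mu+1)\,\frac{\Gamma(k-\mu)}{\Gamma(k+1+\mu)},$$
so $|c_k|\ge ck^{-3}$. We average over $\alpha$, as in [5]:
$$\frac1{2\pi}\int_0^{2\pi}\Theta\,e^{-ik\alpha}\,d\alpha=c_k(-1)^Q .$$
By (5.9), $[\Theta]_p\ge c\ell^{-9}\sqrt L$ for some $\alpha$. Dividing $G$ by $\ell L^{1-1/p}$ completes the proof. □

**Lemma 5.7.** *Let $p\ne2$. For every $\delta>0$ there are finitely supported sequences $M,G$ on $\mathbb Z$ such that*
$$[M]_1\le C,\qquad[G]_p\le C,\qquad[M\Theta]_p\le\delta,\qquad[\Theta]_p\ge\tfrac12,$$
*where $C$ does not depend on $\delta$.*

*Proof.* Let $F(\tau)$ be the $L^p$ norm of $x\mapsto e^{i\tau}+\cos x$ on the circle. We have
$$|e^{i\tau}+\cos x|^2=1+\cos^2x+2\cos\tau\cos x .$$
As a function of $\cos\tau$, $F^p$ is even. It is strictly concave if $p<2$ and strictly convex if $2<p<\infty$. For $p=\infty$, $F^2=2+2|\cos\tau|$.

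So $F$ attains its maximum exactly on $\tau_0+\pi\mathbb Z$, where $\tau_0=\pi/2$ if $p<2$ and $\tau_0=0$ if $p>2$. In particular, $F(\tau_0+\tau)\le e^{-c}F(\tau_0)$ for $1/4\le|\tau|\le1$.

On $\mathbb Z^J$, let $U$ be the coefficient sequence of $\prod_{j\le J}\big[(e^{i\tau_0}+\cos x_j)/F(\tau_0)\big]$, and let
$$w(m)=\exp\Big(i\sum_{j\le J}j^{-2}\mathbf 1_{\{m_j=0\}}\Big).$$
Then
$$q_k=[w^kU]_p=\prod_{j\le J}\frac{F(\tau_0+k/j^2)}{F(\tau_0)} .$$
Thus $q_0=1$. The factors with $\sqrt{|k|}\le j\le2\sqrt{|k|}$ give $q_k\le Ce^{-c\sqrt{|k|}}$ whenever $2\sqrt{|k|}\le J$. Apply Lemma 5.5 with $k_0$ large and $J\ge2\sqrt{k_0+\nu+1}$. We obtain
$$[G]_p\le C,\qquad[\Theta]_p\ge1,\qquad[M\Theta]_p\le\delta/2 .$$

Each sequence $\mathbf 1_{\{m_j=0\}}$ is the Fourier transform of a probability measure on the torus. Hence $M=1-e^{i\alpha}w$ is the transform of a measure of total variation at most $1+e^2$.

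Choose a finitely supported $V$ with $[V]_1\le2$ and $V=1$ on $\{-1,0,1\}^J$. A product of de la Vallée Poussin kernels with long enough ramps has these properties. Replacing $M$ by $MV$ leaves $\Theta$ and $M\Theta$ unchanged. It makes $M$ finitely supported, with $[M]_1\le C$.

Finally, transport the sequences to $\mathbb Z$ by $m\mapsto\sum_jm_jb^j$, where $b$ is a large integer. This map is injective on their supports, so pointwise identities are preserved. As $b\to\infty$, the curve $(bx,\dots,b^Jx)$ becomes equidistributed in the torus. The four norms therefore converge to their values on $\mathbb Z^J$, including when $p=\infty$. □

We now combine Lemmas 5.3 and 5.4 in each of the three cases.

*Part 1.* Take $L=T=1$, $M=G=\mathbf 1_{\{0\}}$, $\chi=\psi$ and $h_0=h$. Up to constants the pair is $n$-admissible, and $\|\theta\|_2\ge ch^{2\nu}$.

*Part 2.* Use Lemma 5.7 with $\delta=n^{-1/2}$, and take $L$ large enough to contain the supports. In (5.8), take $h_0=1$ and
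$$\chi=\frac1k\sum_{j=1}^k\psi(2^j\,\cdot).$$
The $2\pi$-periodization of $2^{-j}|\check\psi(2^{-j}\cdot)|$ is bounded uniformly in $j$. Hence $\|z\|_1\le C[M]_1\le C$.

Moreover, $|\check\chi(x)|\le Ck^{-1}\min(1,|x|^{-1},2^k|x|^{-2})$, so $\int|x||\check\chi|^2\le C/k$. Therefore, for large $k$,
$$\||x|^{1/2}z\|_2\le C[M]_\infty k^{-1/2}\le1 .$$
These two bounds on $z$ do not depend on $T$. Now take $T$ so large that $\|z\|_2\le1$ and $4L/T\le1$. Since $s\le1/2$, this gives $\mathcal N(z)\le C$. Up to constants the pair is $n$-admissible, and $\|\theta\|_p\ge c$.

*Part 3.* Let $K,T,N$ be as in (5.5), and let $L$ be the power of two with $4N\le L<8N$. Use Lemma 5.6, with $h_0=h$ and $\chi=\psi$.

Since $T\ge1$ and $\check\psi$ decreases rapidly,
$$\|\langle x\rangle^sz\|_2\le ChT^{s-1/2}[M]_2\le ChT^{s-1/2}\sqrt N=C .$$
This also bounds $\|z\|_1$, because $s>1/2$. The function $\mathcal Fz$ is bounded by $2h$ and supported in $[-32K,32K]$, so
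$$\|\langle t\rangle^a\mathcal Fz\|_2\le ChK^{a+1/2}=C .$$
Since $h^{2\nu+1}=n^{-1/2}$, the pair is $n$-admissible up to constants.

For $p>2$, we obtain $\|\theta\|_p\ge ch^{2\nu}N^\kappa=cn^{-\gamma}$. For $p<2$, there is an additional factor $\ell^{-10}\ge c(\log n)^{-10}$. □

*Proof of Corollary 3.4.* When $a=0$, we have $d=1$. □

### 5.4. Proof of Theorem 3.7

By Section 5.3, we can choose integers $n_1<n_2<\cdots$ and $n_j$-admissible pairs $(z_j,g_j)$ whose kernels satisfy
$$2^{-(2\nu+1)j}\|\theta_j\|_1\ge j\,\delta_{n_j}.$$
Put $y_j=\sqrt{n_j}\,z_j*\theta_j$. By the last assertion of Lemma 5.4, we may assume $\|g_j\|_2\le1$ and $\|y_j\|_2\le1$.

We may also assume that the frequency bands $\{2L/T\le|t|\le4L/T\}$ of these pairs are disjoint. Indeed, $L/T$ tends to infinity with $n$ when $s>1/2$, and can be taken arbitrarily small when $s\le1/2$.

For $\omega\in\{-1,1\}^{\mathbb N}$ and independent standard normal variables $\xi_j$, define
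$$Z=\sum_{j\ge1}2^{-j}z_j,\qquad g_\omega=\sum_{j\ge1}2^{-j}\omega_jg_j,\qquad\eta=\sum_{j\ge1}2^{-j}\xi_jy_j .$$
By the triangle inequality, the models with kernels $\theta_\omega=\mathcal C^\nu g_\omega$ are regular and belong to $\mathcal M(1,\nu,s,a)$. Since the bands are disjoint,
$$\theta_\omega=\sum_j2^{-(2\nu+1)j}\omega_j\theta_j,\qquad W=\sum_j2^{-j}\big(\xi_j+\omega_j2^{-(2\nu+1)j}n_j^{-1/2}\big)y_j .$$

Even when all the other signs are known, a test of $\omega_j$ based on $n_j$ observations has average error probability at least $\pi_0$. As in Lemma 5.3, the probabilities
$$p_j(\omega)=\mathbb P_\omega\big(\|\tilde\theta_{n_j}-\theta_\omega\|_1\ge j\,\delta_{n_j}\big)$$
therefore have mean at least $\pi_0$ when the signs are independent and uniform. Fatou's lemma, applied to $1-p_j$, gives an $\omega$ with $\limsup_jp_j(\omega)\ge\pi_0$. For this fixed model, the error is not $O_P(\delta_n)$. □

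## References

[1] Devroye, L. (1989). Consistent deconvolution in density estimation. *Canadian Journal of Statistics*, 17:235–239.

[2] Engl, H. W., Hanke, M., and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer, Dordrecht.

[3] Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *The Annals of Statistics*, 35(4):1535–1558.

[4] Harrach, B., Jahn, T., and Potthast, R. (2020). Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution. *Numerische Mathematik*, 145:581–603.

[5] Helson, H., Kahane, J.-P., Katznelson, Y., and Rudin, W. (1959). The functions which operate on Fourier transforms. *Acta Mathematica*, 102:135–157.

[6] Kahane, J.-P. (1970). *Séries de Fourier absolument convergentes*. Springer, Berlin.

[7] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

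[8] Magnani, E., De Vito, E., Hennig, P., and Rosasco, L. (2025). Learning convolution operators on compact Abelian groups. arXiv:2501.05279.

[9] Malliavin, P. (1959). Impossibilité de la synthèse spectrale sur les groupes abéliens non compacts. *Publications Mathématiques de l'IHÉS*, 2.

[10] Manrique, T., Crambes, C., and Hilgert, N. (2018). Ridge regression for the functional concurrent model. *Electronic Journal of Statistics*, 12:985–1018.

[11] Mathé, P., Nair, M. T., and Hofmann, B. (2019). Regularization of linear ill-posed problems involving multiplication operators. arXiv:1908.05871.

[12] Nikolski, N. (1999). In search of the invisible spectrum. *Annales de l'Institut Fourier*, 49(6):1925–1998.

[13] Petsa, A. and Sapatinas, T. (2009). Minimax convergence rates under the $L^p$-risk in the functional deconvolution model. *Statistics & Probability Letters*, 79:1568–1576.

[14] Rudin, W. (1959). Some theorems on Fourier coefficients. *Proceedings of the American Mathematical Society*, 10:855–859.

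[15] Scricciolo, C. (2026). Adaptive minimax multivariate $L^1$-deconvolution: harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760.

[16] Zygmund, A. (1959). *Trigonometric Series*, second edition. Cambridge University Press.
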